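# A short convergence proof of the relaxed inertial and viscosity method for split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Che, Zhuang, Wang and Chen proposed a relaxed inertial and viscosity method for the split feasibility problem in Euclidean space. Their main theorem states that the iterates converge to a solution if the problem is consistent, the parameters satisfy certain control conditions, and two residual sequences are bounded. We give a short, self-contained proof of this theorem, based on one inequality: a single radius, which controls both the iterate and the search direction, eventually contracts at every step until it reaches a prescribed positive level. The proof needs no preliminary boundedness result, no division into monotone and nonmonotone cases, and no lemma on real sequences. It does not use the assumption on the residuals, and it allows slightly weaker control conditions.

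**Keywords** Split feasibility problem · Inertial extrapolation · Viscosity approximation · Convergence

**Mathematics Subject Classification** 47H09 · 47J25 · 90C25

## 1 Introduction

Given convex functions $c:\mathbb R^n\to\mathbb R$, $q:\mathbb R^m\to\mathbb R$ and a matrix $A\in\mathbb R^{m\times n}$, put $C=\{x\mid c(x)\le0\}$ and $Q=\{y\mid q(y)\le 0\}$. The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point of
$$\Gamma=\{x\in C\mid Ax\in Q\}.$$
Its basic solution method is Byrne's CQ algorithm [3],
$$x_{k+1}=P_C\big(x_k-tA^\top(I-P_Q)Ax_k\big).$$
Since the two projections may be expensive, Yang [19], following Fukushima [8], replaced $C$ and $Q$ by
$$C_k=\{x\mid c(x_k)\le\langle\xi_k,x_k-x\rangle\},\qquad Q_k=\{y\mid q(Ax_k)\le\langle\omega_k,Ax_k-y\rangle\},\tag{1}$$
where $\xi_k\in\partial c(x_k)$ and $\omega_k\in\partial q(Ax_k)$. López et al. [10] gave a stepsize that does not involve $\|A\|$, and Dang et al. [7] added Polyak's inertial extrapolation [13].

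Che, Zhuang, Wang and Chen [6] applied these techniques to the function
$$f_k(x)=\tfrac12\|(I-P_{C_k})x\|^2+\tfrac12\|(I-P_{Q_k})Ax\|^2,$$
together with a conjugate gradient type direction [16] and the viscosity step of Marino and Xu [12]. Their convergence theorem [6, Theorem 1] is the subject of this paper. Its published proof, the only one we know, has three stages. Two lemmas first bound the directions and the iterates. A recursion for the squared distance to a solution is then derived. Finally, this distance is treated by Xu's lemma [17] if it is eventually monotone, and by Maingé's lemma [11] if it is not.

Shortcuts are known for related methods. The last stage can be delegated to a lemma on real sequences, such as those of Saejung and Yotkaew [15] or He and Yang [9]. One can also move the residual into the error term of Xu's lemma. Both shortcuts leave the first two stages in place. Aoyama and Kohsaka [1] have a general viscosity theorem for sequences of quasinonexpansive mappings, but such a theorem contains the convergence argument itself, and the inertial and conjugate gradient terms would still have to be controlled.

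We replace all three stages by one inequality. Let $x^*$ be the expected limit, $d_k$ the search direction and $\alpha_k$ the viscosity parameter. For $\delta>0$ put
$$R_k=\max\{\delta,\ \|x_k-x^*\|,\ \tfrac13\|d_{k-1}\|\}.\tag{2}$$
Under the assumptions of Theorem 1 below, we show that, for an explicit $\sigma>0$,
$$R_{k+1}\le\max\{\delta,\ (1-\sigma\alpha_k)R_k\}\quad\text{for all large }k.\tag{3}$$
Since $\sum\alpha_k=\infty$, convergence follows at once. This approach has three advantages. (1) The inertial and conjugate gradient terms are of size $o(\alpha_k)R_k$ by the definition of $R_k$, so they are absorbed in one line. (2) Boundedness need not be proved in advance, because $R_k$ is automatically bounded on the indices where (3) fails, and only those indices have to be examined. (3) The assumption of bounded residuals made in [6] is not needed.

Several ingredients come from earlier work. The closest precedent for (3) is the argument that the distance to a reference point decreases while the iterate is outside a fixed set. It is due in this setting to Fukushima [8]; see also Cegielski et al. [4, Lemma 4.2], where boundedness and asymptotic feasibility are separate steps before convergence. Examining the indices where a decrease fails is Maingé's idea [11]. Deducing that a step is short from a small decrease of the distance is the usual use of strong quasinonexpansiveness, as in [1]. Our contribution is the radius (2) and the resulting proof in one stage.

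Section 2 recalls the textbook facts that we use. Section 3 states the algorithm and proves the theorem, and Sect. 4 concludes.

## 2 Preliminaries

Let $\Omega$ be a nonempty closed convex subset of a Euclidean space. The projection $P_\Omega$ is nonexpansive, and $P_\Omega x$ is characterized among the points of $\Omega$ by
$$\langle x-P_\Omega x,\ P_\Omega x-y\rangle\ge0\quad\text{for all }y\in\Omega;\tag{4}$$
see [2]. Adding $\|x-P_\Omega x\|^2$ to both sides gives
$$\langle x-P_\Omega x,\ x-y\rangle\ge\|x-P_\Omega x\|^2\quad\text{for all }y\in\Omega.\tag{5}$$

The subdifferential of a convex function $c:\mathbb R^n\to\mathbb R$ is
$$\partial c(x)=\{\xi\mid c(y)\ge c(x)+\langle\xi,y-x\rangle\text{ for all }y\}.$$
Such a function is continuous, and its subdifferentials are nonempty and uniformly bounded on bounded sets [14]. The definition shows that the sets in (1) satisfy $C\subset C_k$ and $Q\subset Q_k$.

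Beyond these facts, we use only Banach's contraction principle and the Bolzano–Weierstrass theorem.

## 3 Algorithm and convergence

Throughout this section the closed convex set $\Gamma$ is assumed to be nonempty. The method of [6] uses the gradient
$$\nabla f_k(x)=(I-P_{C_k})x+A^\top(I-P_{Q_k})Ax.$$

**Algorithm 1** ([6]). Let $g:\mathbb R^n\to\mathbb R^n$ be Lipschitz with constant $\rho>0$. Let $D$ be a linear operator with $\langle Dx,x\rangle\ge\mu\|x\|^2$ for all $x\in\mathbb R^n$, where $\mu>0$. Fix $\gamma\in(0,\mu/\rho)$, $\tau\in(0,1]$ and $x_0,x_1,d_0\in\mathbb R^n$. For $k\ge1$, choose $\theta_k\in[0,1)$, $\alpha_k,\rho_k\in(0,1)$ and $\beta_k\in[0,\frac12)$, and compute
$$\begin{cases}
y_k=x_k+\theta_k(x_k-x_{k-1}),\\[2pt]
t_k=4\rho_kf_k(y_k)/\|\nabla f_k(y_k)\|^2,\\[2pt]
d_k=-t_k\nabla f_k(y_k)+\tau\beta_kd_{k-1},\\[2pt]
z_k=y_k+d_k,\\[2pt]
x_{k+1}=\alpha_k\gamma g(z_k)+(I-\alpha_kD)P_{C_k}z_k.
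\end{cases}$$

In [6] one takes $d_0=-t_1\nabla f_1(y_1)$ and stops when $\|\nabla f_k(y_k)\|\le\varepsilon$. Since convergence concerns the infinite sequence, we omit the stopping test and set $t_k=0$ when $\nabla f_k(y_k)=0$. Every run of the algorithm in [6] agrees with a run of Algorithm 1 for as long as it continues.

We write
$$s_k=t_k\nabla f_k(y_k),\qquad r_k=\sqrt{2f_k(y_k)},\qquad \sigma=\frac{\mu-\gamma\rho}{4},\qquad\bar\alpha=\frac{2\sigma}{\|D\|^2}.$$
Since $0<4\sigma\le\mu\le\|D\|$, we have $\sigma\bar\alpha\le\frac18$.

Two standard one-step estimates are needed, and we prove both. The first concerns the gradient step (compare [6, 10]).

**Lemma 1** *For every $x^*\in\Gamma$ and $k\ge 1$,*
$$\|y_k-s_k-x^*\|^2\le\|y_k-x^*\|^2-\Big(\frac1{\rho_k}-1\Big)\|s_k\|^2
\quad\text{and}\quad 2\rho_kr_k\le(1+\|A\|)\|s_k\|.$$

*Proof* Put $a=(I-P_{C_k})y_k$, $b=(I-P_{Q_k})Ay_k$ and $h=a+A^\top b=\nabla f_k(y_k)$. By (5),
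$$\langle h,y_k-x^*\rangle=\langle a,y_k-x^*\rangle+\langle b,Ay_k-Ax^*\rangle\ge\|a\|^2+\|b\|^2=r_k^2 .$$
If $h=0$, then $r_k=0$ and $s_k=0$, so both claims hold. Otherwise $r_k>0$ and $t_k\|h\|^2=2\rho_kr_k^2$. Hence $\|s_k\|^2=2\rho_kt_kr_k^2\le2\rho_k\langle s_k,y_k-x^*\rangle$, and expanding the square gives the first claim. The second follows from $2\rho_kr_k^2=\|h\|\|s_k\|\le(1+\|A\|)r_k\|s_k\|$. □

The second estimate concerns the viscosity step and identifies the limit (compare [12, 18]).

**Lemma 2** *Let $0<\alpha\le\bar\alpha$ and let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex. Then $\alpha\gamma g+(I-\alpha D)P_\Omega$ is Lipschitz with constant $1-3\sigma\alpha$. Consequently, there is exactly one $x^*\in\Gamma$ such that*
$$\langle Dx^*-\gamma g(x^*),\ x^*-x\rangle\le0\quad\text{for all }x\in\Gamma.\tag{6}$$

*Proof* Expanding $\|x-\alpha Dx\|^2$ and using $\sqrt u\le(1+u)/2$, we get
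$$\|I-\alpha D\|\le\sqrt{1-2\alpha\mu+\alpha^2\|D\|^2}\le1-\alpha\mu+\tfrac12\alpha^2\|D\|^2\le1-\alpha\mu+\sigma\alpha .$$
Adding $\alpha\gamma\rho$ gives the stated constant. The case $\Omega=\mathbb R^n$ shows that $P_\Gamma\circ(I-\alpha D+\alpha\gamma g)$ is a contraction. By (4), its fixed points are exactly the solutions of (6). □

We can now prove the main result.

**Theorem 1** *Suppose that $\Gamma\ne\emptyset$ and*

(i) *$\alpha_k\to0$ and $\sum_{k}\alpha_k=\infty$;*

(ii) *$\beta_k/\alpha_k\to0$;*

(iii) *$\frac{\theta_k}{\alpha_k}\|x_k-x_{k-1}\|\to0$;*

(iv) *$0<\liminf_k\rho_k\le\limsup_k\rho_k<1$.*

*Then the sequence $\{x_k\}$ of Algorithm 1 converges to the solution $x^*$ of the SFP determined by* (6).

*Proof* Put $v=Dx^*-\gamma g(x^*)$, fix $\delta>0$, and define $R_k$ by (2). It suffices to prove (3). Indeed, if (3) and $\alpha_k\le\bar\alpha$ hold for $k\ge K$, induction gives
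$$R_{k+1}\le\max\Big\{\delta,\ R_K\prod_{j=K}^k(1-\sigma\alpha_j)\Big\}.$$
The product tends to $0$ by (i). Thus $\|x_k-x^*\|\le\delta$ for all large $k$, and $\delta$ is arbitrary.

*One iteration.* By (i)–(iii), we may consider only indices $k$ so large that $\alpha_k\le\bar\alpha$ and $\|y_k-x_k\|/\delta+3\beta_k\le\sigma\alpha_k$. By (2), we have $\|\tau\beta_kd_{k-1}\|\le3\beta_kR_k$ and $\|y_k-x^*\|\le(1+\|y_k-x_k\|/\delta)R_k$. So Lemma 1 gives
$$\|z_k-x^*\|\le\|y_k-s_k-x^*\|+3\beta_kR_k\le\|y_k-x^*\|+3\beta_kR_k\le(1+\sigma\alpha_k)R_k.\tag{7}$$
Since $d_k=(z_k-x^*)-(y_k-x^*)$ and $\sigma\alpha_k\le\frac18$, it follows that
$$\tfrac13\|d_k\|\le\tfrac23(1+\sigma\alpha_k)R_k\le(1-\sigma\alpha_k)R_k.\tag{8}$$
The mapping of Lemma 2 with $\alpha=\alpha_k$ and $\Omega=C_k$ sends $z_k$ to $x_{k+1}$ and $x^*$ to $x^*-\alpha_kv$. Hence
$$\|x_{k+1}-x^*+\alpha_kv\|\le(1-3\sigma\alpha_k)\|z_k-x^*\|\le(1-2\sigma\alpha_k)R_k.\tag{9}$$

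*The indices where (3) fails.* Suppose that $R_{k+1}>\max\{\delta,(1-\sigma\alpha_k)R_k\}$ for all $k$ in an infinite set $J$. For $k\in J$, (8) forces $R_{k+1}=\|x_{k+1}-x^*\|$. By (9) and the Cauchy–Schwarz inequality,
$$R_{k+1}^2+\alpha_k\langle v,x_{k+1}-x^*\rangle\le(1-2\sigma\alpha_k)R_kR_{k+1}\le R_{k+1}^2-\sigma\alpha_kR_kR_{k+1}.$$
Therefore
$$\langle v,\ x^*-x_{k+1}\rangle\ge\sigma R_kR_{k+1}\ge\sigma\delta^2\qquad(k\in J).\tag{10}$$
The left side is at most $\|v\|R_{k+1}$, so $R_k\le\|v\|/\sigma$ on $J$. In particular $x_k$, $y_k$, $z_k$ and $d_{k-1}$ are bounded on $J$.

*Passing to the limit along $J$.* The first inequality of (9) gives
$$\|z_k-x^*\|\ge R_{k+1}-\alpha_k\|v\|\ge(1-\sigma\alpha_k)R_k-\alpha_k\|v\|.$$
So all four members of (7) equal $R_k+o(1)$. As they are bounded, $\|y_k-x^*\|^2-\|y_k-s_k-x^*\|^2\to0$. Lemma 1 and (iv) now give $s_k\to0$ and $r_k\to0$, and hence also $d_k\to0$.

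Pass to a subsequence of $J$ along which $x_k\to\bar x$. Then $y_k\to\bar x$ and $z_k\to\bar x$. Since $r_k\to0$, we also have $P_{C_k}y_k\to\bar x$ and $P_{Q_k}Ay_k\to A\bar x$. By (1) and the boundedness of the subgradients,
$$c(x_k)\le\langle\xi_k,x_k-P_{C_k}y_k\rangle\to0,\qquad q(Ax_k)\le\langle\omega_k,Ax_k-P_{Q_k}Ay_k\rangle\to0,$$
so $\bar x\in\Gamma$. Finally, $\|P_{C_k}z_k-P_{C_k}y_k\|\le\|d_k\|\to0$ and $\alpha_k\to0$, so the formula for $x_{k+1}$ shows that $x_{k+1}\to\bar x$. Now (10) gives $\langle v,x^*-\bar x\rangle\ge\sigma\delta^2>0$, contrary to (6). This proves (3). □

**Remark 1** Theorem 1 contains [6, Theorem 1]. Conditions (i) and (iii) are the same in both. The condition $\beta_k\le\alpha_k^2$ of [6], together with (i), implies (ii). Condition (iv) is stated in [6] with a strict middle inequality, whereas constant $\rho_k$ is allowed here. The remaining assumption of [6], that $\{(I-P_{C_k})y_k\}$ and $\{(I-P_{Q_k})Ay_k\}$ are bounded, is now a consequence. Their norms are at most $\|y_k-x^*\|$ and $\|A\|\|y_k-x^*\|$, so both sequences tend to $0$. In particular, the stopping test with any $\varepsilon>0$ is met after finitely many steps.

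**Remark 2** The proof in [6] uses $\|I-\alpha D\|\le1-\alpha\mu$ for small $\alpha>0$. This holds for symmetric $D$, but symmetry is not among the stated assumptions. For $D=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$ and $\mu=1$, one has $\|I-\alpha D\|=\sqrt{(1-\alpha)^2+\alpha^2}>1-\alpha$. Lemma 2 does not use this bound, so Theorem 1 covers nonsymmetric $D$ as well.

## 4 Conclusions

For a consistent SFP in Euclidean space and under conditions (i)–(iv), the convergence of the method of Che, Zhuang, Wang and Chen follows from the single inequality (3). If that inequality failed infinitely often, estimate (10) would bound the corresponding iterates and lead to a feasible cluster point violating (6). This argument takes the place of the boundedness lemmas, the recursion for squared distances and the lemmas of Xu and Maingé. It also shows that the assumption of bounded residuals can be dropped.
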